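# Short Blocks of Local Flow Matching Can Resample the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Flow Matching (LFM) builds a generative flow from blocks, each of which matches a distribution to its Ornstein–Uhlenbeck evolution over a short time. We ask whether an exactly trained block must be close to the identity when its two end distributions are close. It must if the target sample is a noised copy of the source sample. If the two samples are independent, as in standard flow matching, the answer is negative in every dimension $d\ge2$, and to the largest possible extent. For a Baire-generic data distribution $P$ on the unit ball, there are blocks whose end distributions are arbitrarily close in $\chi^2$-divergence and whose input and output are asymptotically independent draws from $P$. Such blocks attain the Jensen upper bound on the transport cost of flow matching, and their best Lipschitz distillation is asymptotically a constant map. On a geometric time schedule they make the generated sample diverge almost surely. At a fixed smoothing level, in contrast, LFM converges as the schedule is refined. We identify the limit as the Kim–Milman heat flow corrected by an explicit measure-preserving drift.

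## 1 Introduction

Flow Matching (FM) [2, 3, 4] learns an ODE that carries one distribution to another, by regressing on the velocity of an interpolation between paired samples. Local Flow Matching (LFM), introduced by Xu, Cheng and Xie [1], divides the passage from data to noise into blocks. Each block runs FM from the current distribution to its evolution under the Ornstein–Uhlenbeck (OU) process for a short time. Since these two distributions are close, a block is expected to be simple, and hence easy to represent and to distill.

A block also depends on how its training samples are paired, and [1] allows two choices. In *dependent* sampling, the target is a noised copy of the source sample. In *independent* sampling, the usual choice in FM, the target is a noised copy of a fresh sample. The first gave more regular velocity fields in the experiments of [1]. The generation guarantee there concerns distributions only and covers both. This leaves a basic question about the maps:

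> If a block is trained exactly and its two end distributions are close, must it be close to the identity? What map does LFM compute as its blocks become short?

For dependent sampling, Jensen's inequality answers the first question positively. For independent sampling there is good reason to expect the same. A block of length zero is exactly the identity, because the second half of its flow retraces the first. In dimension one, every block is the monotone rearrangement. We show that this expectation is correct for fixed smoothed data, but fails completely once one asks for uniformity in the data or lets the smoothing vanish.

Our results for independent sampling are the following.

- *Resampling by one block.* Let $d\ge2$ and fix any ratio $\kappa>0$ between the step size and the smoothing time. Arbitrarily near any data distribution there is one for which a single block returns a nearly independent sample (Theorem 4.2). For a generic distribution this happens along a sequence of blocks whose end distributions merge in $\chi^2$ (Theorem 4.3).

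- *Sharp consequences.* For data in the unit ball, the worst-case mean squared displacement of a short block tends to $2$. With dependent sampling it is at most $2d\gamma$ at step size $\gamma$. For generic data, Lipschitz distillation of a block can do no better than a constant, and the generated sample has no limit as the smoothing is removed (Corollary 4.4).

- *The limit of fine schedules.* At a fixed smoothing level, LFM converges to an explicit transport map, which in general differs from the heat-flow map (Theorem 4.1).

**Notations.** $B$ is the closed unit ball of $\mathbb R^d$, and $\mathcal P(B)$ is the set of distributions on $B$ with the Wasserstein distance $\mathcal W_2$. We identify a distribution with its density, and write $\operatorname{Var}(P)$ for the trace of its covariance. The standard normal density on $\mathbb R^d$ is $\varphi$, and the one-dimensional normal distribution function is $\Phi$. The first two coordinate vectors are $e_1,e_2$, and $[n]=\{1,\dots,n\}$.

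### 1.1 Related works

**Stepwise flow models.** LFM [1] is a simulation-free counterpart of JKO-iFlow [5]. Its analysis bounds the $\chi^2$ error of the generated distribution by the training error. Our blocks have zero training error and exactly the right marginals. The phenomenon we study concerns the coupling, which that analysis does not constrain.

**Flow matching and transport cost.** Liu, Gong and Liu [4] proved that the FM coupling costs no more than the training coupling, for every convex cost. Hertrich, Chambolle and Delon [6] established the invariances of FM and its optimality in dimension one. They also showed that it is non-optimal for non-commuting Gaussians, and constructed non-optimal fixed points from specially chosen couplings. The antisymmetry in time of FM between two independent copies of one distribution is the basis of [7]. To our knowledge, it was not known that the bound of [4] can be asymptotically attained by independent pairs, even without asking the marginals to be close. We attain it with marginals that are close in $\chi^2$ and joined by the OU flow.

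**The heat-flow map.** FM with a Gaussian endpoint computes the map of Kim and Milman [8], which is not the optimal transport map in general [9]. Chewi, Eichinger and Pooladian [10] proved stability estimates for it. They also showed that, for every target with a second moment, it exists as an $L^2$ limit when the smoothing is removed. The convergence of individual trajectories is studied in [11, 12]. Corollary 4.4(iii) shows that this convergence generically fails for LFM with independent sampling.

**Ideas used in the proof.** Viewing order-preserving motion on a line as elastic collisions is classical [13]. Comparing a dynamics with a slightly perturbed reversal of itself is the idea of the Loschmidt echo [14]. Conjugating a small translation to obtain a large effect is in the spirit of Anosov and Katok [15]. The work here is to realize these mechanisms inside the self-interpolation of a single distribution.

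## 2 Preliminaries

**OU process.** Let $P\in\mathcal P(B)$. Throughout, $A,A'\sim P$ and $G,G'\sim\mathcal N(0,I_d)$ are independent. The OU marginal $P_\delta$ at time $\delta>0$ is the law of

$$
\sigma_\delta\big(r(\delta)A+G\big),\qquad \sigma_\delta^2=1-e^{-2\delta},\qquad r(\delta)=(e^{2\delta}-1)^{-1/2}.
$$

The value $r=0$ corresponds to pure noise. As in [1], compactly supported data are smoothed for a short time $\delta$ before LFM is applied.

**Flow matching.** Given a pair $(x_l,x_r)$, the two interpolants of [1] are

$$
X_t=(1-t)x_l+tx_r\qquad\text{and}\qquad X_t=\cos(\pi t/2)\,x_l+\sin(\pi t/2)\,x_r .
$$

Exact training gives the velocity $\mathbb E[\dot X_t\mid X_t=x]$. When the corresponding ODE is well posed, its solution started from $x_l$ has the law of $X_t$ at each time. For the first interpolant, the time-one map $T$ satisfies

$$
\mathbb E\,c\big(T(x_l)-x_l\big)\le \mathbb E\,c(x_r-x_l)\qquad\text{for every convex } c. \tag{1}
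$$

Both facts are proved in [4].

## 3 Exact blocks of Local Flow Matching

A block with step size $\gamma$ starting from $P_\delta$ is trained on

$$
x_l\sim P_\delta,\qquad x_r=e^{-\gamma}x_l'+\sigma_\gamma G',
$$

where $x_l'=x_l$ in dependent sampling, and $x_l'$ is an independent copy of $x_l$ in independent sampling. In both cases the exact block carries $P_\delta$ to $P_{\delta+\gamma}$. We write $T$ for the block with independent sampling, and $\Pi(P,\delta,\gamma)$ for the law of $(x,T(x))$ with $x\sim P_\delta$.

Both kinds of block are governed by one two-parameter family. Let $p_{\alpha,\beta}$ be the density of $Y=\alpha A+\beta A'+G$, and put

$$
\mu(y)=\mathbb E[A\mid Y=y],\qquad \mu'(y)=\mathbb E[A'\mid Y=y].
$$

Along a curve $(\alpha(t),\beta(t))$, consider

$$
\dot y=\dot\alpha\,\mu(y)+\dot\beta\,\mu'(y). \tag{2}
$$

This field is smooth, bounded and Lipschitz in $y$, and it transports $p_{\alpha,\beta}$. Its end-to-end map does not depend on the parametrization of the curve. Let $S_{r,r'}$ be the map along the arc $(r\cos\theta,\,r'\sin\theta)$, $0\le\theta\le\pi/2$.

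**Lemma 3.1 (Normal form).** *Let $r=r(\delta)$ and $r'=r(\delta+\gamma)$. For either interpolant,*

$$
T(x)=\sigma_{\delta+\gamma}\,S_{r,r'}(x/\sigma_\delta),
$$

*and $S_{r,r}$ is the identity. The dependent block is obtained by replacing $S_{r,r'}$ with the flow from $r$ to $r'$ of*

$$
\frac{dy}{dr}=\mu_r(y):=\mathbb E[A\mid rA+G=y].
$$

The last equation is the heat flow of [8] in rescaled coordinates. Thus dependent sampling computes the Kim–Milman map for every schedule. We also record two elementary bounds.

**Proposition 3.2.** *For every $P\in\mathcal P(B)$,*

$$
\chi^2(P_\delta\,\|\,P_{\delta+\gamma})\le(1+\gamma/\delta)^{d/2}e^{\gamma/2}-1 .
$$

*The dependent block has mean squared displacement at most $2d\gamma$. So does $T$ when $d=1$.*

## 4 Theoretical results

The proofs are collected in Section 5.

### 4.1 Fixed smoothing: the limit of fine schedules

Define the antisymmetric matrix $\Xi$ and the vector field $F_{\alpha,\beta}$ by

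$$
\Xi_{ij}=\operatorname{Cov}(A_i,A'_j\mid Y=y)-\operatorname{Cov}(A_j,A'_i\mid Y=y),\qquad
(F_{\alpha,\beta})_i=\frac1{p_{\alpha,\beta}}\sum_j\partial_j\big(p_{\alpha,\beta}\,\Xi_{ij}\big).
$$

Let $\Psi_\theta$ be the flow of (2) along the circular arc $r(\cos\theta,\sin\theta)$, and set

$$
\Gamma_r(y)=r\int_0^{\pi/2}\sin^2\theta\;\big(D\Psi_\theta(y)\big)^{-1}F_{r\cos\theta,\,r\sin\theta}\big(\Psi_\theta(y)\big)\,d\theta .
$$

**Theorem 4.1 (Limit of fine schedules).** *Let $P\in\mathcal P(B)$.*

1. *For $\delta\le1$ and an absolute constant $C$, we have $\|T(x)-x\|\le\gamma\,(1+\|x\|)\,e^{C/\delta}$.*

2. *Fix $r_0$ and take a schedule $r_0>r_1>\dots>r_N=0$. As its mesh tends to zero, $S_{r_{N-1},r_N}\circ\dots\circ S_{r_0,r_1}$ converges locally uniformly, with error $O(\mathrm{mesh})$, to the flow from $r_0$ to $0$ of*
$$
\frac{dy}{dr}=\mu_r(y)+\Gamma_r(y).
$$
*Moreover $\nabla\cdot(p_{r,0}\Gamma_r)=0$.*

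3. *If $P$ is uniform on $\{e_1,-e_1,e_2\}\subset\mathbb R^2$, then*
$$
\Gamma_r(y)=\frac{8r^4}{1215}\,\big(-y_1y_2,\;y_1^2-1\big)+O(r^5)
$$
*locally uniformly. In particular, for small $r_0$ the limit differs from the Kim–Milman map.*

The first bound is useful only for steps that are exponentially small in $1/\delta$. By Proposition 3.2, the end distributions are already close when $\gamma/\delta$ is small. We now turn to that regime.

### 4.2 Short blocks can resample

**Theorem 4.2 (Resampling).** *Let $d\ge2$, $P\in\mathcal P(B)$ and $\kappa,\varepsilon>0$. For every sufficiently small $\delta$ there is a finitely supported $Q\in\mathcal P(B)$ with*

$$
\mathcal W_2(Q,P)\le\varepsilon,\qquad \mathcal W_2\big(\Pi(Q,\delta,\kappa\delta),\,P\otimes P\big)\le\varepsilon .
$$

We explain the mechanism. For atomic data and small noise, the interpolated law consists of small Gaussian clusters. There is one for each ordered pair of atoms, and it moves on a straight line. When clusters of equal mass pass through one another along a line, ODE trajectories keep their order, so particles bounce. The cluster $(a,a')$ meets $(a',a)$ at time $1/2$, and this bounce normally sends the particle home. The return trip differs from the outward trip only in that its noise is slightly larger.

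The construction amplifies this difference in three stages.

- The groups of clusters travelling from $b_i$ to $b_j$ and from $b_j$ to $b_i$ collide shortly before time $1/2$. This stores the origin of a particle in its position within one tooth of a long comb.
- A few extra clusters, the *pushers*, sweep along the comb and shift every particle. They pass at a distance comparable to the noise level, so the shift depends on that level. Their mirror images therefore fail to undo it, and we tune the net shift to half a tooth.
- The collisions of the first stage are replayed in reverse. They read the altered position and send the particle to $b_j$ instead of $b_i$.

### 4.3 Generic data

The distribution $Q$ above depends on $\delta$. A category argument removes this dependence.

**Theorem 4.3 (Generic resampling).** *Let $d\ge2$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal P(B)$ of non-atomic distributions such that each $P\in\mathcal G$ has the following properties.*

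1. *For every rational $\kappa>0$, with $\delta_n=(1+\kappa)^{-n}$, a subsequence of $\Pi(P,\delta_n,\kappa\delta_n)$ converges to $P\otimes P$ in $\mathcal W_2$.*

2. *There are blocks with $\delta\to0$ and $\gamma/\delta\to0$ along which*
$$
\chi^2(P_\delta\,\|\,P_{\delta+\gamma})\to0\qquad\text{and}\qquad \mathcal W_2\big(\Pi(P,\delta,\gamma),P\otimes P\big)\to0 .
$$

The time stamps in the first part have geometric step sizes, as does the default schedule of [1]. By (1), no limit of short blocks can have a larger convex cost than $P\otimes P$. By Proposition 3.2, the restriction $d\ge2$ is necessary.

**Corollary 4.4.** *Let $d\ge2$.*

*(i) (Displacement.) For every $\kappa>0$ and $\gamma=\kappa\delta$,*
$$
\lim_{\delta\to0}\ \sup_{P\in\mathcal P(B)}\mathbb E\|T(x)-x\|^2=2 .
$$

*(ii) (Distillation.) Let $P\in\mathcal G$ and $L<\infty$. Along the blocks of Theorem 4.3(2),*
$$
\inf_{\operatorname{Lip}(f)\le L}\ \mathbb E_{y\sim P_{\delta+\gamma}}\|T^{-1}(y)-f(y)\|^2\to\operatorname{Var}(P),
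$$
*which is the limiting loss of the best constant map.*

*(iii) (Generation.) Let $P\in\mathcal G$ and let $\delta_n$ be as in Theorem 4.3(1). Draw $x_0\sim P_1$, and obtain $x_n\sim P_{\delta_n}$ from $x_{n-1}$ by inverting the block from $P_{\delta_n}$ to $P_{\delta_{n-1}}$. With independent sampling, $(x_n)$ diverges almost surely. With dependent sampling, it converges almost surely.*

## 5 Proofs

### 5.1 Proofs in Sections 3 and 4.1

*Proof of Lemma 3.1.* Write $X_t=c_0x_l+c_1x_r$. In independent sampling we may take $x_l=\sigma_\delta(rA+G)$ and $x_r=\sigma_{\delta+\gamma}(r'A'+G')$. Then

$$
X_t=\varsigma_t\,\big(r\cos\theta_t\,A+r'\sin\theta_t\,A'+G_t\big),\qquad G_t=\cos\theta_t\,G+\sin\theta_t\,G',
$$

where $\varsigma_t(\cos\theta_t,\sin\theta_t)=(c_0\sigma_\delta,c_1\sigma_{\delta+\gamma})$. The vector $\dot G_t$ is centered and independent of $(A,A',G_t)$. Hence the conditional velocity of $X_t/\varsigma_t$ is (2).

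In dependent sampling, $X_t=\varsigma_t(\alpha_tA+G_t)$, where $G_t$ is again a combination of $G,G'$ with coefficients of unit norm, and $\alpha_t$ goes from $r$ to $r'$. The same argument applies.

If $r'=r$, exchanging $A$ and $A'$ shows that the field at angle $\pi/2-\theta$ is minus the field at angle $\theta$. Solutions are therefore symmetric about $\pi/4$, and $S_{r,r}$ is the identity. ∎

*Proof of Proposition 3.2.* For $\sigma<\sigma'$, the ratio of the densities $\mathcal N(m,\sigma^2I)$ and $\mathcal N(m',\sigma'^2I)$ is at most

$$
(\sigma'/\sigma)^d\exp\frac{\|m-m'\|^2}{2(\sigma'^2-\sigma^2)} .
$$

Apply this given $A$. Concavity gives $\sigma_{\delta+\gamma}^2/\sigma_\delta^2\le1+\gamma/\delta$, and the exponent is at most $\gamma/2$. Thus $P_\delta\le(1+\gamma/\delta)^{d/2}e^{\gamma/2}P_{\delta+\gamma}$ pointwise, which gives the $\chi^2$ bound.

Since $\mathbb E\|x_l\|^2\le d$, inequality (1) bounds the dependent cost by $d(1-e^{-\gamma})^2+d\sigma_\gamma^2\le2d\gamma$. When $d=1$, both blocks are increasing maps between the same positive densities, so they coincide. ∎

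*Proof of Theorem 4.1.* (1) Let $v$ be the field (2) on the arc, with $r'\le r$, and put $Z=\alpha A+\beta A'$. Then $\|Z\|,\|\dot Z\|\le2r$, and

$$
Dv=\operatorname{Cov}(\dot Z,Z\mid Y=y),\qquad
\partial_{r'}v=\cos\theta\,\mu'+\sin\theta\,\operatorname{Cov}\big(\dot Z,\,A'\cdot(y-Z)\mid Y=y\big).
$$

So $\|v\|\le2r$, $\|Dv\|\le4r^2$ and $\|\partial_{r'}v\|\le1+2r(\|y\|+2r)$. Grönwall's inequality and $S_{r,r}=\mathrm{id}$ give

$$
\|S_{r,r'}(y)-y\|\le(r-r')(1+\|y\|)\,e^{C(1+r^2)} . \tag{3}
$$

The claim follows from Lemma 3.1, using $r^2\le1/(2\delta)$, $r-r'\le\gamma r(1+r^2)$ and $\sigma_{\delta+\gamma}/\sigma_\delta\le1+\gamma/\delta$.

(2) The map $S_{r,r'}(y)$ is smooth in all its arguments. Locally uniformly, it therefore equals

$$
y+(r'-r)\,\partial_{r'}S_{r,r'}(y)\big|_{r'=r}+O\big((r-r')^2\big).
$$

By (3), the derivative has linear growth in $y$, and iterates starting in a compact set stay in a compact set. The standard convergence theorem for one-step schemes applies, and it remains to compute the derivative.

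Differentiating the Gaussian kernel gives $\partial_\beta p=-\nabla\cdot(p\mu')$ and $\partial_\beta(p\mu_i)=-\sum_j\partial_j\big(p\,\mathbb E[A_iA_j'\mid Y]\big)$. Hence

$$
p\,(\partial_\beta\mu_i+\mu'\cdot\nabla\mu_i)=-\sum_j\partial_j\big(p\operatorname{Cov}(A_i,A'_j\mid Y)\big).
$$

Subtracting this from the identity with $A$ and $A'$ exchanged,

$$
\partial_\alpha\mu'+(D\mu')\mu-\partial_\beta\mu-(D\mu)\mu'=F. \tag{4}
$$

Along a solution, put $h=\partial_{r'}y-\sin\theta\,\mu'(y)$. Differentiating in $\theta$ and using (4) gives

$$
\dot h=(Dv)h-\dot\alpha\sin\theta\,F=(Dv)h+r\sin^2\theta\,F,\qquad h(0)=0 .
$$

At $r'=r$ we have $\Psi_{\pi/2}=\mathrm{id}$, and $\mu'=\mu_r$ at $\theta=\pi/2$. Variation of constants shows that the derivative is $\mu_r+\Gamma_r$.

Since $\Xi$ is antisymmetric, $\nabla\cdot(pF)=0$. The map $\Psi_\theta$ carries $p_{r,0}$ to $p_{r\cos\theta,r\sin\theta}$, so pulling back gives $\nabla\cdot(p_{r,0}\Gamma_r)=0$.

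(3) Given $Y=y$, the law of $(A,A')$ is proportional to $e^{-\alpha\beta\,a\cdot a'}P^\alpha(da)P^\beta(da')$, where $P^\alpha\propto e^{\alpha y\cdot a-\alpha^2\|a\|^2/2}P$. The covariance of $P^\alpha$ is $\Sigma_\alpha=\Sigma+\alpha\Sigma'(y)+O(\alpha^2)$. Here $\Sigma$ is the covariance of $P$, and $\Sigma'(y)=\mathbb E[(\tilde A\cdot y)\tilde A\tilde A^{\mathsf T}]$ with $\tilde A=A-\mathbb EA$. Expanding in $\alpha\beta$ gives $\operatorname{Cov}(A,A'\mid Y)=-\alpha\beta\,\Sigma_\alpha\Sigma_\beta+O(r^4)$, and so

$$
\Xi=-\alpha\beta(\alpha-\beta)\,\Omega(y)+O(r^4),\qquad \Omega=\Sigma'\Sigma-\Sigma\Sigma' .
$$

These expansions hold locally uniformly, together with their $y$-derivatives, as do $\Psi_\theta=\mathrm{id}+O(r)$ and $\nabla\log p=-y+O(r)$. Since

$$
\int_0^{\pi/2}\sin^3\theta\cos\theta\,(\cos\theta-\sin\theta)\,d\theta=-\tfrac1{15},
$$

we obtain $\Gamma_r=\frac{r^4}{15}(\nabla\cdot\Omega-\Omega y)+O(r^5)$, with the divergence taken along rows.

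In the example, $\Sigma=\operatorname{diag}(2/3,2/9)$ and $\Sigma'_{12}=-2y_1/9$. Thus $\Omega_{12}=-\Omega_{21}=8y_1/81$, which gives the stated formula. The two flows over $[0,r_0]$ differ by $-\int_0^{r_0}\Gamma_r\,dr+O(r_0^6)$, and this is nonzero at $y=0$ for small $r_0$. ∎

### 5.2 Proofs in Section 4.2

*Proof of Theorem 4.2.* Put $r=r(\delta)$ and $\lambda=r/r((1+\kappa)\delta)$. As $\delta\to0$, we have $r\to\infty$ and $\lambda\to\sqrt{1+\kappa}$. Parametrize the arc of Lemma 3.1 by

$$
(\alpha,\beta)=R(t)\,(1-t,\,t),\qquad R(t)=\frac r{s(t)},\qquad s(t)=\sqrt{(1-t)^2+\lambda^2t^2}.
$$

Each atom $a$ of $Q$ will have a *weight* $w_a$, a *base point* $\bar a$ and an *offset* $o_a\in\mathbb R$, none of which depends on $\delta$. The atom sits at $\bar a+o_ae_2/r$. A *cluster* is an ordered pair $c=(a,a')$, with weight $w_c=w_aw_{a'}$. Its track, offset and center are

$$
z_c(t)=(1-t)\bar a+t\bar a',\qquad o_c(t)=\frac{(1-t)o_a+t\,o_{a'}}{s(t)},\qquad y_c=Rz_c+o_ce_2 .
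$$

Its *mirror* $c^*=(a',a)$ satisfies $z_{c^*}(1-t)=z_c(t)$. Equation (2) becomes

$$
\dot y=\sum_c\hat w_c\,\dot y_c,\qquad \hat w_c=\frac{w_c\,\varphi(y-y_c)}{\sum_{\tilde c}w_{\tilde c}\,\varphi(y-y_{\tilde c})}, \tag{5}
$$

and at every time

$$
y(t)\sim\sum_cw_c\,\mathcal N(y_c(t),I). \tag{6}
$$

We call the random solution the *particle*, and put $z=y/R$. The input and output of the block are $e^{-\delta}z(0)$ and $e^{-(1+\kappa)\delta}z(1)$.

The particle is *in* $c$ at time $t$ if $\|z(t)-z_c(t)\|\le r^{-1/4}$, and its *displacement* is then $y-y_c$. Suppose no other track passes through $z_c(t)$. Then by (6) the particle is in $c$ with probability $w_c+o(1)$, and given this, its displacement is asymptotically standard normal.

A family $\mathcal F$ of clusters is *isolated* on a closed interval if none of its tracks meets an outside track during that interval. "With high probability" (w.h.p.) refers to $\delta\to0$. We use three lemmas on the dynamics, whose proofs follow the proof of the theorem.

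**Lemma 5.1 (Isolation).** *W.h.p. the particle is in some cluster at all times. Let $\mathcal F$ be isolated on $I$. W.h.p., if the particle is in a cluster of $\mathcal F$ at one time of $I$, then it is in one throughout $I$. In that case it obeys (5) with both sums restricted to $\mathcal F$, up to an error $O(e^{-br^2})$. Here $b>0$ depends only on $\kappa$ and on a lower bound for the distance from $\mathcal F$ to the other tracks.*

**Lemma 5.2 (Rank).** *Let $\mathcal F$ be isolated on $I$, with all differences of its tracks parallel to a fixed unit vector $e$. Assume that its offsets vanish or that $e=e_1$. Let $\omega$ be the component of $y-Rz_c$ orthogonal to $e$, which is the same for all $c\in\mathcal F$. Put*

$$
\ell(o)=e^{\,o\omega_2-o^2/2},\qquad U=\sum_{c\in\mathcal F}w_c\,\ell(o_c)\,\Phi\big((y-y_c)\cdot e\big),
$$

*where $\omega_2=\omega\cdot e_2$. W.h.p., a particle in $\mathcal F$ satisfies the following on $I$.*

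*(a) If the offsets vanish, $U$ and $\omega$ change by $o(1)$. If also the weights are equal and the tracks are distinct at both ends of $I$, the particle's cluster has the same position in the order along $e$ at both ends.*

*(b) In general, $\|\dot\omega\|\le C$ and $|\dot U|\le Ce^{C\|\omega\|}$, where $C$ depends only on $\kappa$ and the offsets.*

**Lemma 5.3 (Bounce).** *Let $\mathcal F$ consist of all clusters whose tracks pass through a given point at time $1/2$, and assume that its offsets vanish. For each fixed $t_-<1/2$ close enough to $1/2$, there is $t_+>1/2$ with the following property. W.h.p., a particle in $c\in\mathcal F$ at time $t_-$ is in $c^*$ at time $t_+$, and its displacement has changed by $o(1)$. The time $t_+$ has a limit greater than $1/2$ as $\delta\to0$, and this limit tends to $1/2$ with $t_-$.*

**• The construction.** We fix parameters in the order listed, and let $\delta\to0$ last.

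1. Take $k$ large, and points $b_1,\dots,b_k$ in the open unit ball whose uniform distribution $\hat P$ satisfies $\mathcal W_2(\hat P,P)\le\varepsilon/4$. Choose their coordinates algebraically independent over $\mathbb K=\mathbb Q(\sqrt2,\pi)$.

2. Put $n_1=2k^2$, $n_2=k^2n_1$ and $t_0=\frac12-\frac{\sqrt2}{20n_2}$. The *window* is the interval $[t_0,1-t_0]$. On it, $|t/(1-t)-1|\le1/(2n_2)$.

3. Let $\eta$ be a small positive rational multiple of $\pi$, with $\eta n_2<\frac12-t_0$. Let $\mathcal T$ be the set of times $t$ such that
$$
\frac t{1-t}=\frac{1+\eta m}{1+\eta m'}\quad\text{for some integers } m\ne m' \text{ with } |m|,|m'|<n_2 .
$$
This is a finite set of transcendental numbers, symmetric about $1/2$. For small $\eta$ it lies in the interior of the window.

4. Choose an irrational $t_1\in\mathbb Q(\sqrt2)$ below $1/2$ and above every point of $\mathcal T\cap(0,1/2)$. Let $s_1,s_2$ be the limits of $s(t_1),s(1-t_1)$ as $\delta\to0$. Then $s_2^2-s_1^2=\kappa(1-2t_1)>0$.

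5. Choose finitely many real numbers $g_\nu\ne0$ and $h_\nu$ such that, with $\omega_2$ standard normal,
$$
f(\omega_2):=\sum_\nu g_\nu\big[\ell(h_\nu/s_2)-\ell(h_\nu/s_1)\big]\quad\text{satisfies}\quad \Big\|f-\frac{n_1^2}2\operatorname{sgn}\Big\|_{L^2}\le1 . \tag{7}
$$
This is possible because $\ell(o)=\sum_jo^j\mathrm{He}_j(\omega_2)/j!$ generates the Hermite polynomials. If $\psi$ is orthogonal to $\ell(h/s_2)-\ell(h/s_1)$ for all $h$, then $(s_2^{-j}-s_1^{-j})\,\mathbb E[\psi\,\mathrm{He}_j]=0$ for all $j$, so $\psi$ is constant. These functions therefore span a dense subspace of the mean-zero functions.

6. Take an integer $M\ge k\,(2+\sum_\nu|g_\nu|)$.

7. Let $\mathcal I$ be the union of the closed intervals of radius $\tau$ around the points of $\mathcal T\cup\{t_0,t_1,1-t_1,1-t_0\}$. Take $\tau$ so small that these intervals are disjoint and contain no rational with denominator at most $2M$. One further smallness condition appears in Step 3. On $\mathcal I$, the $M^2$ numbers $(1-t)J+tJ'$ with $J,J'\in[M]$ are distinct. Choose an integer $\Lambda>n_1+kn_2$ so large that, after multiplication by $\Lambda$, they are more than $n_1$ apart on $\mathcal I$.

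8. Finally take a large integer $K$, and then a small rational $\eta'>0$.

An atom has three independent labels: a *class* $i$ uniform on $[k]$, a vector $\zeta$ uniform on $[n_2]^k$, and an entry of the following table.

| Value $H$ | Relative weight | Offset |
|---|---|---|
| $L+\Lambda J$, for $L\in[n_1]$, $J\in[M]$ | $1$ | $0$ |
| $Kt_1$, once for each $\nu$ with $g_\nu>0$ | $g_\nu$ | $h_\nu/(1-t_1)$ |
| $-K(1-t_1)$ | $1$ | $0$ |
| $-3Kt_1$, once for each $\nu$ with $g_\nu<0$ | $-g_\nu$ | $h_\nu/(1-t_1)$ |
| $3K(1-t_1)$ | $1$ | $0$ |

Its base point is

$$
\bar a=b_i+\eta\sum_{l=1}^k\zeta_l\,b_l+\eta'\Big(H-\sum_{l=1}^k l\,\zeta_l\Big)e_1 .
$$

By the choice of $\eta$ and $\eta'$, every atom is as close as we like to the point $b_i$ of its class. In particular, $Q\in\mathcal P(B)$ and $\mathcal W_2(Q,P)\le\varepsilon$ for small $\delta$.

Atoms from the first line of the table are *bulk* atoms, and a cluster is bulk if both its atoms are. Bulk clusters have a common weight $w$ and no offset. By item 6, the other clusters have total weight $O(1/k)$. The second atom of a cluster has labels $j,\zeta',H',L',J'$.

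**• Rows.** A *row* is the set of clusters with given $(i,\zeta,j,\zeta')$. Its tracks differ by multiples of $e_1$ and are ordered by $(1-t)H+tH'$.

By item 7, at times in $\mathcal I$ the bulk of a row consists of $M^2$ separated *teeth*, indexed by $(J,J')$. Each tooth has $n_1^2$ clusters, ordered by $(1-t)L+tL'$. The interval $[t_0,1/2)$ contains no rational with denominator at most $2n_1$. So the order within a tooth is the same throughout this interval, and it refines the order by $L+L'$.

The *pushers* of a row are its clusters with

$$
(H,H')=\big(Kt_1,\,-K(1-t_1)\big)\qquad\text{or}\qquad (H,H')=\big(-3Kt_1,\,3K(1-t_1)\big).
$$

There is one for each $\nu$, of weight $|g_\nu|w$. For these, $(1-t)H+tH'$ equals $K(t_1-t)$ or $-3K(t_1-t)$ respectively. For large $K$ they therefore cross the whole bulk of the row during $(t_1-\tau,t_1+\tau)$. Those with $g_\nu>0$ go from ahead to behind, and the others from behind to ahead. Mirrors of pushers make the opposite crossings around $1-t_1$.

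For every other non-bulk cluster, the coefficient of $K$ in $(1-t)H+tH'$ has no zero in the window. For large $K$, such a cluster stays on one side of the bulk of its row.

**• Columns.** Let $i<j$, and let $\mathbf 1_i$ denote the $i$-th coordinate vector of $\mathbb R^k$. Two bulk clusters, each with classes $(i,j)$ or $(j,i)$, are in the same *column* if they have the same $(J,J')$ and, for some integers $m,m'$,

- their labels $(\zeta,L)$ differ by $m\,(\mathbf 1_j-\mathbf 1_i,\ j-i)$;
- their labels $(\zeta',L')$ differ by $m'(\mathbf 1_j-\mathbf 1_i,\ j-i)$.

Relative to a common moving point, the tracks of a column are $b_j-b_i$ multiplied by

$$
t+\eta\big((1-t)m+tm'\big)\qquad\text{or}\qquad 1-t+\eta\big((1-t)m+tm'\big), \tag{8}
$$

for classes $(i,j)$ or $(j,i)$ respectively. The *side* of a cluster is *low* if it is in the first half of its column in the order (8), and *high* otherwise. Since $\eta n_2<1-2t_0$,

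$$
\text{at time } t_0, \text{ the low clusters are exactly those with classes } (i,j). \tag{9}
$$

The next lemma, also proved below, excludes all unintended collisions.

**Lemma 5.4 (Collisions).**

*(a) On $[0,t_0]$, the clusters with a given first class form an isolated family. On $[1-t_0,1]$, so do those with a given second class.*

*(b) If tracks from different rows meet at a time $t\ne1/2$ of the window, then $t\in\mathcal T$. If one of the two clusters is bulk, they are in the same column.*

*(c) At time $1/2$, bulk tracks meet only bulk tracks.*

Distinct clusters of a column lie in different rows. By (b), the order of a column is therefore constant on $[t_1-\tau,1/2)$. Letting $t\to1/2$ in (8) shows that it refines the order by $L+L'$.

Call a bulk cluster *regular* if its two classes differ and all coordinates of $\zeta,\zeta'$ lie in $(n_1,n_2-n_1]$. The clusters that are not regular have total weight $O(1/k)$. In the column of a regular cluster, $L$ runs through the elements of $[n_1]$ in a full residue class modulo $|j-i|$, and independently so does $L'$. Hence $L+L'$ is distributed symmetrically about a value within $k$ of $n_1+1$. At time $t_1-\tau$, a regular cluster is thus

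$$
\text{low if } L+L'<n_1+1-k,\qquad \text{high if } L+L'>n_1+1+k. \tag{10}
$$

**• Following the particle.** By (6), we may discard an event of probability $O(1/k)$ and assume that the particle is in a regular cluster at each of the five times $t_0$, $t_1\pm\tau$ and $1-t_1\pm\tau$. Constants in $O(1/k)$ are absolute. The statements below hold w.h.p. on the remaining event.

*Step 1: outside the window.* By Lemmas 5.1 and 5.4(a), the first class of the particle's cluster is constant on $[0,t_0]$, and its second class is constant on $[1-t_0,1]$.

*Step 2: the side is conserved on $[t_0,t_1-\tau]$.* Cut this interval at the endpoints of $\mathcal I$.

On a piece contained in $\mathcal I$, no bulk cluster meets another cluster of its row. By Lemma 5.4(b), each column is isolated. By Lemma 5.2(a), the particle keeps its position in its column.

Each remaining piece contains no time of $\mathcal T$, so the bulk of each row is isolated. By Lemma 5.2(a), the particle keeps its position in the row. This position modulo $n_1^2$ determines $(L,L')$ at both ends of the piece, so only $(J,J')$ can change. Columns that differ only in $(J,J')$ are translates of one another, and their order does not change during the piece. So the particle again keeps its position in a column.

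Its side and its unordered pair of classes are therefore conserved. The argument uses only tracks and equal weights. It applies equally on $[1-t_1+\tau,1-t_0]$, if we define the side of $c^*$ at time $1-t$ to be the side of $c$ at time $t$.

*Step 3: the side is reversed on $[t_1-\tau,\,1-t_1+\tau]$.* For a particle in the bulk of a row, define its rank by

$$
u=\sum_{c\ \text{in the bulk of the row}}\Phi\big((y-y_c)\cdot e_1\big).
$$

At time $t_1-\tau$, given the row, $u$ is asymptotically uniform on $(0,n_1^2M^2)$ and $\omega$ is asymptotically standard normal on $e_1^\perp$.

On $[t_1-\tau,t_1+\tau]$ the whole row is isolated. At both ends of this interval, the quantity $U$ of Lemma 5.2 satisfies

$$
U/w=u+\sum_{c\ \text{behind the bulk}}(w_c/w)\,\ell(o_c)+o(1).
$$

By Lemma 5.2(b), $\omega$ changes by $O(\tau)$, while $U/w$ and each $\ell(o_c)$ change by $O(\tau e^{C\|\omega\|})$. These constants do not depend on $\tau,\Lambda,K$ or $\eta'$. Only the pushers cross the bulk, and their offsets at time $t_1$ are $h_\nu/s(t_1)$. Up to $O(\tau e^{C\|\omega\|})+o(1)$, the rank therefore changes by

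$$
-\sum_\nu g_\nu\,\ell(h_\nu/s_1).
$$

Next choose $t_-$ so close to $1/2$ that Lemma 5.3 applies and no distinct tracks meet on $[t_-,t_+]$ or its mirror image, except at time $1/2$. On $[t_1+\tau,t_-]$ the bulk of the row is isolated, so $u$ and $\omega$ change by $o(1)$. By Lemmas 5.3 and 5.4(c), the particle then passes from a cluster $c$ to $c^*$ with the same displacement, up to $o(1)$. The position of $c^*$ in the mirror row at time $t_+$ equals the position of $c$ in its row at time $t_-$. So $u$ and $\omega$ are conserved up to $o(1)$ across the bounce, and again on $[t_+,1-t_1-\tau]$.

Around $1-t_1$, the mirrors of the pushers cross in the opposite directions, with offsets $h_\nu/s(1-t_1)$. With the same error as before, the rank changes by $+\sum_\nu g_\nu\,\ell(h_\nu/s_2)$. In total,

$$
u(1-t_1+\tau)=u(t_1-\tau)+f(\omega_2)+O\big(\tau e^{C\|\omega\|}\big)+o(1),
$$

where $\omega$ is evaluated at time $t_1-\tau$.

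Choose $\tau$ so small that the $O(\cdot)$ term is at most $1$ except with probability $1/k$. By (7) and Chebyshev's inequality, the rank then changes by $\pm n_1^2/2$, with error at most $k+2$, except with probability $O(1/k)$. Since $u$ is asymptotically uniform, it starts at distance more than $k+2$ from every multiple of $n_1^2/2$, except with probability $O(1/k)$. The particle thus moves from one half of a tooth to the opposite half of a tooth.

First halves have $L+L'\le n_1+1$, and second halves have $L+L'\ge n_1+1$. By (6), $|L+L'-n_1-1|>k$ at both times, except with probability $O(k/n_1)=O(1/k)$. By (10), the side has been reversed.

*Step 4: conclusion.* Let $(i,j)$ be the classes of the particle's cluster at time $t_0$. They are asymptotically uniform on $[k]^2$. By Steps 2 and 3, at time $1-t_0$ the particle is in a cluster $c^*$ such that $c$ has the same two classes and the opposite side. By (9), $c$ has classes $(j,i)$, so $c^*$ has classes $(i,j)$.

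By Step 1, the particle starts near $b_i$ and ends near $b_j$, except with probability $O(1/k)+o(1)$. Both endpoints are within $o(1)$ of $B$ in $L^2$. Hence

$$
\mathcal W_2\big(\Pi(Q,\delta,\kappa\delta),\,\hat P\otimes\hat P\big)\le2\max_a\|\bar a-b_{i(a)}\|+O(k^{-1/2})+o(1),
$$

where $i(a)$ is the class of $a$. Since $\mathcal W_2(\hat P\otimes\hat P,P\otimes P)\le\sqrt2\,\varepsilon/4$, the theorem follows on taking $k$ large and $\eta,\eta'$ small. ∎

*Proof of Lemma 5.1.* The centers, and hence the particle, move with speed $O(r)$. Take $\lceil r^{1/2}\rceil+1$ equally spaced times in $[0,1]$. By (6) and a union bound, w.h.p. the particle is within $r^{1/2}$ of a center at each of them. It is then within $O(r^{1/2})$ of a center at all times, so $z$ is within $O(r^{-1/2})$ of a track.

If $\mathcal F$ stays at distance at least $D>0$ from the other tracks, continuity prevents the particle from leaving $\mathcal F$. For $c\notin\mathcal F$ we then have $\hat w_c=O(e^{-R^2D^2/4})$. Since $R\ge r/\lambda$ and all velocities are $O(r)$, the error bound follows. ∎

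*Proof of Lemma 5.2.* For $c\in\mathcal F$, the value $\varphi(y-y_c)$ equals $\ell(o_c)\,\Phi'((y-y_c)\cdot e)$ times a factor that does not depend on $c$. The restricted equation (5) therefore gives

$$
\sum_{c\in\mathcal F}w_c\,\ell(o_c)\,\Phi'\big((y-y_c)\cdot e\big)\,(\dot y-\dot y_c)\cdot e=0 .
$$

Consequently, up to errors $O(e^{C\|\omega\|}e^{-br^2})$ in the second identity and $O(e^{-br^2})$ in the first,

$$
\dot\omega=\sum_{c\in\mathcal F}\hat w_c\,\dot o_c\,e_2,\qquad
\dot U=\sum_{c\in\mathcal F}w_c\,\Phi\big((y-y_c)\cdot e\big)\,\frac{d}{dt}\ell(o_c).
$$

The offsets and their derivatives are bounded independently of the tracks, which proves (b). If the offsets vanish, both right-hand sides are zero and the errors are $O(e^{-br^2})$.

Finally, suppose the weights all equal $w$ and the tracks are distinct. A particle in the $n$-th cluster $c$ has $U/w=n-1+\Phi((y-y_c)\cdot e)+o(1)$. The term $\Phi(\cdot)$ is asymptotically uniform on $(0,1)$. So conservation of $U$ up to $o(1)$ forces conservation of $n$ w.h.p. ∎

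*Proof of Lemma 5.3.* Let $z_*$ be the meeting point. Put $V_c=\bar a'-\bar a$, $\xi=y-Rz_*$ and $\psi(t)=R(t)(t-\frac12)$. Then $y_c-Rz_*=\psi V_c$ for $c\in\mathcal F$, and

$$
\dot\psi=\frac{r\,(1-t+\lambda^2t)}{2s^3}>0 .
$$

Define $t_+$ by $\psi(t_+)=-\psi(t_-)$. The restricted equation is

$$
\frac{d\xi}{d\psi}=\frac{\sum_{c\in\mathcal F}w_c\,\varphi(\xi-\psi V_c)\,V_c}{\sum_{c\in\mathcal F}w_c\,\varphi(\xi-\psi V_c)} .
$$

The family is closed under mirrors, and $V_{c^*}=-V_c$. So the right-hand side is odd in $\psi$, and exact solutions are even in $\psi$.

The Lipschitz constant in $\xi$ is at most $|\psi|\max_c\|V_c\|^2$. Grönwall's inequality thus amplifies the error of Lemma 5.1 by at most $\exp(Cr^2(\frac12-t_-)^2)$. The exponent $b$ stays bounded below as $t_-\to1/2$. For $t_-$ close enough to $1/2$, we get $\xi(t_+)=\xi(t_-)+o(1)$. Since $\psi(t_+)V_{c^*}=\psi(t_-)V_c$, the lemma follows. ∎

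*Proof of Lemma 5.4.* For $V\in\mathbb K^{k+1}$, put $\iota V=\sum_{l\le k}V_lb_l+V_{k+1}e_1$. This map is injective. The determinant of the first two coordinates of $\iota V$ and $\iota V'$ is

$$
\sum_{l,l'\le k}(V_lV'_{l'}-V_{l'}V'_l)\,b_{l,1}b_{l',2}+\sum_{l\le k}(V_{k+1}V'_l-V_lV'_{k+1})\,b_{l,2}.
$$

By algebraic independence, it vanishes only if $V$ and $V'$ are linearly dependent. Hence, for real $\rho$,

$$
\iota V=\rho\,\iota V'\quad\Longrightarrow\quad V=\rho V'. \tag{11}
$$

(a) Suppose $(1-t)b_i+tb_j=(1-t)b_{\tilde i}+tb_{\tilde j}$ with $i\ne\tilde i$ and $t<1$. By (11), $(1-t)(\mathbf 1_i-\mathbf 1_{\tilde i})=t(\mathbf 1_{\tilde j}-\mathbf 1_j)$, so $t=1/2$. Lines with different first classes therefore stay a positive distance apart on $[0,t_0]$. For small $\eta$ and $\eta'$, so do the tracks. The second statement is the mirror image.

(b) Suppose $(a,a')$ and $(\tilde a,\tilde a')$ meet at a time $t$ of the window, and put $\rho=t/(1-t)$. Write

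$$
D=\mathbf 1_i-\mathbf 1_{\tilde i},\qquad D'=\mathbf 1_{\tilde j}-\mathbf 1_j,\qquad \Delta=\zeta-\tilde\zeta,\qquad \Delta'=\tilde\zeta'-\zeta',
$$

and let $\xi=H-\tilde H-\sum_l l\Delta_l$ and $\xi'=\tilde H'-H'-\sum_l l\Delta'_l$. By (11),

$$
D+\eta\Delta=\rho\,(D'+\eta\Delta'),\qquad \xi=\rho\,\xi'. \tag{12}
$$

Since $|\rho-1|\le1/(2n_2)$ and $\eta n_2<1/6$, the integer vectors $D$ and $D'$ are equal. Now let $\rho\ne1$.

If $D=0$, then $\Delta=\rho\Delta'$, so $\|\Delta-\Delta'\|_\infty<1$. Thus $\Delta=\Delta'$, and both vanish because $\rho\ne1$. The two clusters are in the same row.

If $D\ne0$, then $\tilde i=j$ and $\tilde j=i$. Coordinate $i$ of (12) reads $1+\eta m=\rho(1+\eta m')$, with $m=\Delta_i$ and $m'=\Delta_i'$. So $t\in\mathcal T$, and $\rho$ is transcendental. Any relation $x=\rho x'$ with $x,x'\in\mathbb Q(\sqrt2)$ then forces $x=x'=0$. Apply this to the pair $(\xi,\xi')$, to the pairs $(\Delta_l,\Delta'_l)$ with $l\ne i,j$, and to the pair $(\Delta_i+\Delta_j,\ \Delta_i'+\Delta_j')$. We obtain

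$$
\Delta=mD,\qquad \Delta'=m'D,\qquad H-\tilde H=m(i-j),\qquad \tilde H'-H'=m'(i-j).
$$

The last two differences are smaller than $kn_2$ in absolute value. Recall that $\Lambda>n_1+kn_2$ and that $K$ is large. If one cluster is bulk, the other is therefore bulk with the same $(J,J')$, and the two lie in one column.

(c) If $\rho=1$, then (12) gives $\Delta=\Delta'$ and $H+H'=\tilde H+\tilde H'$. No two of the numbers $0,\ t_1,\ -(1-t_1),\ -3t_1,\ 3(1-t_1)$ sum to zero, apart from $0+0$. So $|H+H'|$ is of order $K$ for every non-bulk cluster, while it is independent of $K$ for bulk clusters. ∎

### 5.3 Proofs in Section 4.3

*Proof of Theorem 4.3.* For fixed $\delta$ and $\gamma$, the map $P\mapsto\Pi(P,\delta,\gamma)$ is continuous in $\mathcal W_2$. Indeed, when $P$ converges weakly, the fields (2) converge pointwise and are uniformly bounded and Lipschitz. The block maps then converge pointwise with a common Lipschitz constant, and $P_\delta$ converges in $\mathcal W_2$.

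For rational $\kappa>0$ and an integer $j\ge1$, let $O_{\kappa,j}$ be the set of $P$ such that

$$
\mathcal W_2\big(\Pi(P,\delta_n,\kappa\delta_n),\,P\otimes P\big)<1/j\quad\text{for some } n\ge j .
$$

It is open by continuity. It is dense by Theorem 4.2, which applies to all sufficiently small $\delta$.

The set of $P$ whose atoms all have mass less than $1/j$ is also open and dense. Let $\mathcal G$ be the intersection of all these sets. Since $\mathcal P(B)$ is compact, Baire's theorem shows that $\mathcal G$ is a dense $G_\delta$, and (1) holds on it.

For (2), take $\kappa=1/j$ and use (1) to choose a block with $\delta<1/j$ whose coupling is within $1/j$ of $P\otimes P$. The $\chi^2$-divergence tends to zero by Proposition 3.2. ∎

*Proof of Corollary 4.4.* (i) By inequality (1), the cost is at most $2\operatorname{Var}(P)+O(\delta)\le2+O(\delta)$. For the lower bound, apply Theorem 4.2 to the uniform distribution on $\{\pm e_1\}$.

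(ii) The function $(x,y)\mapsto x-f(y)$ is $(1+L)$-Lipschitz. Its $L^2$ norm under $\Pi$ is therefore at least

$$
\big(\mathbb E\|A-f(A')\|^2\big)^{1/2}-(1+L)\,\mathcal W_2(\Pi,P\otimes P)\ \ge\ \operatorname{Var}(P)^{1/2}-o(1).
$$

The constant $f=\mathbb EA$ attains this bound in the limit.

(iii) With independent sampling, $(x_n,x_{n-1})$ has law $\Pi(P,\delta_n,\kappa\delta_n)$. For every $\epsilon>0$, Fatou's lemma and Theorem 4.3(1) give

$$
\mathbb P(x_n\text{ converges})\le\liminf_n\mathbb P\big(\|x_n-x_{n-1}\|\le\epsilon\big)\le\mathbb P\big(\|A-A'\|\le\epsilon\big).
$$

The last term tends to zero with $\epsilon$, because $P$ is non-atomic. With dependent sampling, Proposition 3.2 gives $\sum_n\mathbb E\|x_n-x_{n-1}\|\le\sum_n\sqrt{2d\kappa\delta_n}<\infty$. ∎

## 6 Discussion

The locality of LFM comes from the pairing of samples, and closeness of the two distributions cannot replace it. This gives a theoretical reason for the preference for dependent sampling reported in [1], particularly when blocks are to be distilled.

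Our results concern exact population velocities. The examples are finely tuned, and genericity in the sense of Baire does not say that natural datasets resample, or that a trained network would reproduce the effect. The proof also gives no rate. Steps $\gamma\le e^{-2C/\delta}$ are always local by Theorem 4.1, while some steps $\gamma=o(\delta)$ are not, and the threshold between these regimes remains open. Two further questions are which couplings other than the independent one arise as limits of short blocks, and whether a similar effect occurs for the empirical distribution of a random sample.
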